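# Discretization of Hybrid CSP Revisited: A Counterexample and a Short Proof of a Corrected Theorem for Closed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid CSP (HCSP) models communicating processes whose variables may follow differential equations. The main theorem of Yan, Jiao, Li, Wang and Zhan (2016) states that a robustly safe HCSP process with Lipschitz, globally asymptotically stable dynamics is approximately bisimilar to its Euler discretization. We show that this statement is false, already for a process of two statements. We then change the rules for continuous evolutions and give a short proof of the resulting theorem, for closed systems with bounded repetition, continuous expressions and open domains. It needs no further robustness or stability assumption, and its time error is zero. The new rule uses timeouts, and has the exact exit times of the evolutions among its constants. These constants can be dropped, at the cost of an arbitrarily small time error, if exits cross the boundary and no two pending deadlines expire together.

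**Keywords:** HCSP, approximate bisimulation, hybrid systems, discretization

## 1 Introduction

An embedded system is usually designed and verified as a model with continuous dynamics, and then implemented as a discrete program. The verification carries over only if the two behave alike. HCSP [2,3] is a language for such models. Approximate bisimulation [4,5] makes "alike" precise by bounding the errors in values and in time.

Yan et al. [1] define a discretization $D_{h,\varepsilon}$ of HCSP. Their main result, Theorem 5, asserts that a robustly safe process $P$ with Lipschitz, globally asymptotically stable equations satisfies $P\cong_{h,\varepsilon}D_{h,\varepsilon}(P)$ for a suitable step $h$. The argument is a structural induction with twelve cases, which propagates an error linear in $h$. Later papers develop the approach for generating SystemC and C code [6,7,8]. Their statements differ, and we make no claim about them.

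For hybrid automata and related models, the convergence of simulations was studied in [10,11,12]. The ideas of arguing by continuity from one event to the next, and of rescaling time between events, come from that literature. Placing grid points at event times is also common numerical practice. We take the treatment of interrupts by interruptible waits from [8,9].

Theorem 5 of [1] cannot be proved as stated, so this paper proves a corrected form. Its contributions are:

- A counterexample to the published statement, valid for every step and every equilibrium time (Theorem 1). We know of no earlier one.
- A corrected theorem for closed systems with bounded repetition, continuous expressions and open domains (Theorem 2). It keeps the robustness and stability hypotheses and the conclusion of [1], but discretizes evolutions with timeouts and exact exit times.
- A variant without exact exit times, under two more hypotheses that exclude grazing exits and ties (Theorem 3).

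The proof rests on one observation: the runs of the process form a *finite* tree. Continuity at finitely many points then replaces the propagation of error constants, and no induction on the syntax is needed. No result of [1] is used.

Sections 2–4 fix the definitions. Section 5 states the results, Section 6 compares the rules on an example, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminary

We use the maximum norm and identify a condition $B$ with the set of states satisfying it. Its closure is $\overline B$, its $\varepsilon$-neighbourhood is $N(B,\varepsilon)$, and

$$N(B,-\eta)=\{u : \|u-u'\|>\eta \text{ for all } u'\notin B\}.$$

For open $B$, this is the condition $\operatorname{dist}(u,\neg B)>\eta$.

Every equation has the form $\dot x=f(x)$, where $x$ is a vector and $f$ is Lipschitz on compact sets. The solution starting at $a$ is $X(s,a)$. The equation is *globally asymptotically stable* (GAS) if it has a Lyapunov stable equilibrium $\bar x$ and every solution exists for all $s\ge0$ and tends to $\bar x$. We do not use Lyapunov stability.

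## 3 Transition Systems and Approximate Bisimulation

Our systems have one initial configuration, internal steps $\tau$, and delays $d\ge 0$. Each configuration has a vector as its observation. A configuration is *stable* if it has no $\tau$-step. As in [1], the systems are $\tau$-compressed: a *transition* is a delay or a maximal sequence of $\tau$-steps.

**Definition 1.** Two systems are *$(\theta,\varepsilon)$-approximately bisimilar*, written $\cong_{\theta,\varepsilon}$, if some relation contains the initial pair and each related pair satisfies the following.

1. The observations differ by at most $\varepsilon$.
2. Each transition of either side is answered by a finite, possibly empty, sequence of transitions of the other, ending in a related pair. A $\tau$-transition is answered without delay. A delay $d$ is answered with a total delay $d'$ such that $|d-d'|\le\theta$.

Read literally, Definition 4 of [1] allows only one delay in an answer, so an Euler loop could not answer a long delay. The proof of Theorem 4 there adds up delays and allows empty answers, and we follow that usage. Our counterexamples need only the next fact. It holds under either reading, by induction on the length of a run.

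**Lemma 1.** *If two systems are $(\theta,\varepsilon)$-approximately bisimilar, each reachable observation of either lies within $\varepsilon$ of a reachable observation of the other.*

## 4 Hybrid CSP (HCSP)

### 4.1 HCSP

A process is a parallel composition of finitely many sequential components with disjoint variables. The components are given by

$$\begin{aligned}Q::={}&\text{skip}\mid x:=e\mid \text{wait } d\mid ch?x\mid ch!e\mid Q;Q\mid B\to Q\mid Q\sqcap Q\mid Q^*\\ &\mid \square_{i\in I}(io_i\to Q_i)\mid \langle \dot x=f(x)\,\&\,B\rangle\unrhd\square_{i\in I}(io_i\to Q_i).\end{aligned}$$

The alternative $B\to Q$ runs $Q$ if $B$ holds and otherwise terminates. The symbols $\sqcap$ and $\square$ denote internal and external choice, over a finite set $I$. The last construct is an *evolution*. It follows the equation until its domain $B$ fails or a communication $io_i$ interrupts it. A plain evolution is the case $I=\emptyset$.

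We assume throughout:

- **(A1)** Each repetition has a bound, and is unfolded into finitely many internal choices.
- **(A2)** Expressions are continuous and the domains of evolutions are open.
- **(A3)** The process is closed: its components communicate only with one another.

The bound and the openness are assumed in [1], and its proof differentiates expressions. Closedness is not stated in its Theorem 5, but cannot simply be omitted. If an environment sends $c$ to $ch?x;\langle\dot x=-x\,\&\,\mathit{true}\rangle$, then $x$ sweeps through $(0,c]$. A loop of fixed length takes a bounded number of values, which cannot approximate this interval for large $c$.

### 4.2 Transition System of HCSP

We express the usual semantics (see [1,8]) in terms of deadlines. A configuration records the time, the state, which is the observation, and the remaining program of each component. It also records each component's *entry time* and *entry state*: the time and the local state at which it reached its current statement. The *age* of that statement is the time since its entry.

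Suppose an evolution $E$ is entered in local state $w$. Let $w(s)$ be $w$ with $x$ replaced by $X(s,w(x))$. The *lifetime* of the evolution is

$$\lambda=\min\{s\ge0: w(s)\notin B\},\qquad \min\emptyset=\infty .$$

The *deadline* of an evolution is its entry time plus $\lambda$. That of $\text{wait } d$ is its entry time plus $d$. All other deadlines, including those of terminated components, are infinite. Communications, external choices and evolutions *offer* their communication events.

A $\tau$-step does one of three things:

- executes a skip, an assignment, the test of an alternative, or an internal choice;
- synchronizes two matching offers;
- terminates a statement whose deadline is the current time.

Time passes only in stable configurations, and at most until the least deadline. Meanwhile the evolutions follow their equations.

Fix the initial state. Each $\tau$-step shortens the remaining program, finitely many are enabled at once, and the delay before the next one is forced. Hence, **up to the splitting of delays, the runs of $P$ form a finite tree**, each branch ending in an unbounded delay. In particular, evolutions are entered in only finitely many ways $(E,w)$. We call these pairs the *entries* of $P$.

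## 5 Discretization of HCSP

### 5.1 Discretization of Continuous Dynamics

Consider a grid $0=s_0<\dots<s_n=T$ with steps $h_k=s_{k+1}-s_k\le h$. The Euler iterates are $x_{k+1}=x_k+h_kf(x_k)$. We need the classical error estimate.

**Lemma 2.** *Let $X$ solve $\dot x=f(x)$ on $[0,T+1]$. There is a constant $K$, independent of the grid, such that whenever $\|x_0-X(0)\|+h$ is small enough,*

$$\|x_k-X(s)\|\le K\big(\|x_0-X(0)\|+h+|s-s_k|\big)$$

*for all $k\le n$ and $s\in[0,T+1]$.*

### 5.2 The Original Discretization

In [1], a plain evolution is discretized as

$$\big(N(B,\varepsilon)\to(x:=x+hf(x);\text{wait } h)\big)^{\lceil T/h\rceil};\ N(B,\varepsilon)\to(x:=\bar x;\mathbf{stop}),$$

where $T$ is the equilibrium time and $\mathbf{stop}$ idles forever. An evolution with interrupts also polls readiness flags once per step. The other constructs are unchanged, apart from setting these flags.

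**Definition 2 ([1]).** A process with a given initial state is *$(\delta,\rho)$-robustly safe*, for $\delta,\rho>0$, if:

- **(R1)** Whenever the domain $B$ of a running evolution is false, continuing the solution for some time in $(0,\delta)$ gives a state whose open $\rho$-ball lies in $N(\neg B,-\rho)$.
- **(R2)** Whenever an alternative tests a condition $B$ that depends on continuous variables, the state lies in $N(B,-\rho)\cup N(\neg B,-\rho)$.

The word "depends" is informal in [1]. We take it to include data flow: the *dependent* variables are those of the equations, and those assigned or sent an expression containing a dependent variable. Condition (R2) concerns the tests that mention one.

Theorem 5 of [1] claims the following. If $P$ is $(\delta,\rho)$-robustly safe, its equations are Lipschitz and GAS, and $0<\varepsilon<\rho$, then $P\cong_{h,\varepsilon}D_{h,\varepsilon}(P)$ for some $h$ and some equilibrium times.

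**Theorem 1 (Counterexample).** *Let*

$$P_0=\langle\dot x=-x\,\&\,x>1\rangle;\ y:=2x,\qquad\text{with } x=y=2 \text{ initially}.$$

*Its equation is Lipschitz and GAS, and for every $\delta>0$ it is $(\delta,\rho)$-robustly safe with $\rho=(1-\mathrm e^{-\delta/2})/3$. Yet $P_0\not\cong_{\theta,\varepsilon}D_{h,\varepsilon}(P_0)$ for all $0<\varepsilon<1$, all $h,T>0$ and all $\theta\ge0$.*

The widened domain causes an error of at least $\varepsilon$ at the exit, however small $h$ is. The proof in [1] obtains a term proportional to $\delta$ at this point, whereas its induction needs an error proportional to $h$.

A remark after the theorem in [1] mentions the inequality $\mathcal L\delta+Mh\le\varepsilon$, where $\mathcal L$ bounds the speed. Assuming it would exclude all exits through a boundary, since at such an exit (R1) forces $\mathcal L\delta\ge\rho>\varepsilon$.

Changing the exit test alone does not repair the theorem.

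**Example 1.** With $x=1$ and all other variables $0$ initially, consider

$$A\ \|\ (\text{wait } r;\,b!0)\ \|\ (a?u\to y:=1\ \square\ b?u\to y:=2),$$

where $A$ is one of the following:

- (a) $\langle\dot x=-x\,\&\,x>\mathrm e^{-r}\rangle;\ a!0$;
- (b) $\big(\langle\dot x=-x\,\&\,\mathit{true}\rangle\unrhd(c?z\to a!0)\big)\ \|\ (\text{wait } r;\,c!0)$.

Both versions are robustly safe for small $\rho$. In both, the outputs on $a$ and $b$ become available at time $r$, so $y=1$ and $y=2$ are both reachable.

Run two disjoint copies in parallel, with $r=1$ and $r=\sqrt2$. Whatever $h$ is, in one copy $r$ is not a multiple of $h$. In (a), a deterministic loop with uniform step $h$ exits at a fixed multiple of $h$ or never. In (b), polling notices $c$ only at a multiple of $h$ later than $r$, if at all. In either case one output always comes first, and one value of $y$ is lost. By Lemma 1, bisimilarity fails for $\varepsilon<1$.

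### 5.3 The Corrected Discretization

Example 1 leads us to replace polling by timeouts and to allow extra grid points.

For an external choice $C$, the timeout $C\triangleright_d Q$ makes the offers of $C$ and has its deadline $d$ time units after entry. If it terminates at that deadline, it continues as $Q$. This is an interruptible wait, as in [8,9]. It extends the discrete fragment of [1], but needs only a timer. For empty $C$, it is $\text{wait } d;Q$.

Fix $h,T,\eta>0$ and a finite set $\Theta\subset[0,T)$ of *checkpoints*. The grid consists of the multiples of $h$ in $[0,T)$, the checkpoints, and $T$. The discretization $D$ commutes with every construct except evolutions. For an evolution $E$, put $C=\square_{i\in I}(io_i\to D(Q_i))$ and

$$\begin{aligned}D(E)&=C\triangleright_0G_0,\\ G_k&=B_k\to\big(x:=x+h_kf(x);\ C\triangleright_{h_k}G_{k+1}\big)\qquad(k<n),\\ G_n&=(x:=\bar x;\ \mathbf{stop}).\end{aligned}$$

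We use two choices of the tests $B_k$.

- **Checkpoint rule $D^{\rm c}$:** $B_k$ is $N(B,-\eta)$ if $s_k\in\Theta$, and $\mathit{true}$ otherwise.
- **Uniform rule $D^{\rm u}$:** $\Theta=\emptyset$ and $B_k=B$ for every $k$.

### 5.4 Properties

**Theorem 2 (Corrected main theorem).** *Let $P$, with a given initial state, satisfy (A1)–(A3) and (R2) for some $\rho>0$. Let its equations be locally Lipschitz and GAS, and let $\Theta$ be the set of finite lifetimes of its entries. Then for every $\varepsilon>0$ there are $T,\eta>0$ such that, for all sufficiently small $h$,*

$$P\cong_{0,\varepsilon}D^{\rm c}(P),\qquad\text{and hence}\qquad P\cong_{h,\varepsilon}D^{\rm c}(P).$$

Neither (R1) nor $\varepsilon<\rho$ is needed. The checkpoints, like the equilibria, are exact constants, and we do not claim to compute them. If all domains are $\mathit{true}$, there are none.

By Example 1(a), a rule with uniform steps needs stronger hypotheses. The following suffice.

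**Definition 3.** $P$ is *regular* if:

- **(G1)** For each entry $(E,w)$ with lifetime $0$, we have $w\notin\overline B$. For each entry with lifetime $0<\lambda<\infty$, there are $s>\lambda$ arbitrarily close to $\lambda$ with $w(s)\notin\overline B$.
- **(G2)** In each reachable stable configuration, the least deadline, if finite, belongs to only one component.

Condition (G2) always holds for a sequential process.

**Theorem 3 (No checkpoints).** *Let $P$ satisfy the hypotheses of Theorem 2 and be regular. Then for all $\theta,\varepsilon>0$ there is $T$ such that $P\cong_{\theta,\varepsilon}D^{\rm u}(P)$ for all sufficiently small $h$.*

Here the time precision $\theta$ is prescribed. We do not claim that it can be taken equal to $h$.

## 6 Case Study

The process $P_0$ describes a tank that drains until its level $x$ is $1$, and then records the remaining volume $y$. Let $h\le\frac12$ and $T\ge2$.

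Under $D^{\rm c}$, the only checkpoint is $\ln2$, and the level computed there is $2\prod_k(1-h_k)$. Since $\mathrm e^{-u-u^2}\le1-u\le\mathrm e^{-u}$ on $[0,\frac12]$, this level lies in $[2^{-h},1]\subseteq[1-h,1]$, and the loop exits. Under $D^{\rm u}$, the loop exits at the first iterate that is at most $1$, which lies in $(1-h,1]$.

| Rule | Error in the final state |
|---|---|
| $D_{h,\varepsilon}$ of [1] | at least $2\varepsilon$ in $y$, or at least $1$ in $x$ |
| $D^{\rm c}$ | at most $2h$ |
| $D^{\rm u}$ | less than $2h$ |

## 7 Conclusion

The discretization theorem of [1] fails because widening a domain introduces an error that does not vanish with the step. Uniform steps and polling can also destroy ties between events. For closed systems satisfying (A1) and (A2), timeouts and exact exit times restore the theorem, and its proof reduces to continuity along a finite tree. For regular processes the exit times are unnecessary. Open systems, unbounded repetition and the computation of the parameters are not treated here.

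## Appendix

***Proof of Lemma 2.*** Let $L$ be a Lipschitz constant and $M$ a bound for $f$ on the closed $1$-neighbourhood of $X([0,T+1])$. Put $a_k=\|x_k-X(s_k)\|$. If $a_k\le1$, then $\|f(x_k)-f(X(s))\|\le L(a_k+Mh)$ on $[s_k,s_{k+1}]$. Integrating gives

$$a_{k+1}+Mh\le(1+Lh_k)(a_k+Mh).$$

So if $\mathrm e^{LT}(a_0+Mh)\le1$, induction gives $a_k+Mh\le\mathrm e^{Ls_k}(a_0+Mh)\le 1$ for all $k$. Finally, $\|X(s_k)-X(s)\|\le M|s-s_k|$. ∎

***Proof of Theorem 1.*** The equation $\dot x=-x$ is Lipschitz and GAS, and (R2) is vacuous. The domain fails at $x=1$. After a further time $\delta/2$, the solution is at $1-3\rho$. Every state within $\rho$ of that one has $x<1-2\rho$, so (R1) holds.

Every reachable state of $P_0$ has $x\ge1$ and $y=2$. Consider $D_{h,\varepsilon}(P_0)$ after its loop.

- If $N(x>1,\varepsilon)$ holds, it sets $x:=0$ and stops. This state is at distance at least $1>\varepsilon$ from every reachable state of $P_0$.
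- Otherwise $x\le1-\varepsilon$, and it terminates with $y\le2-2\varepsilon$. This state is at distance at least $2\varepsilon$ from every reachable state of $P_0$.

Both states are stable, so $\tau$-compression keeps them. Lemma 1 excludes bisimilarity. ∎

***Proof of Theorem 2.***

*Step 1: parameters.* The tree of runs is finite, so $\Theta$ is finite. For an entry $(E,w)$ and a checkpoint $s$ below its lifetime, $\operatorname{dist}(w(s),\neg B)$ is positive, because $B$ is open. Choose $\eta>0$ smaller than these finitely many distances.

By GAS, we can choose $T>1$ such that $T-1$ exceeds every checkpoint and the time of every $\tau$-step of $P$, and

$$\|X(s,w(x))-\bar x\|\le\varepsilon\qquad\text{for all entries }(E,w)\text{ and all } s\ge T-1.\tag{1}$$

*Step 2: the relation.* Write $P'=D^{\rm c}(P)$. In a loop $D(E)$, we merge the expiry of a timer with the test and assignment that follow it. These steps are deterministic and local, so they commute with the steps of other components. Merging them therefore changes no compressed transition.

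Call a merged step an *exit* if its test fails, and a *tick* otherwise. The *last tick* is $x:=\bar x$.

We regard the whole loop as one statement. It makes the offers of $E$ until its last tick. Its lifetime $\lambda'$ is the first $s_k$ at which the test fails on the Euler iterates from its entry state, or $\infty$ if there is none. Its deadline is its entry time plus $\lambda'$. Thus $P'$ has the same kinds of steps as $P$, and ticks in addition.

A *joint run* starts from the two initial configurations and uses three moves:

- a *shared step*, in which both sides execute the same statements and take the same branch;
- a tick of $P'$ alone;
- equal delays on both sides.

Let $\mathcal R$ be the set of pairs reached by joint runs. In such a pair, corresponding components are at corresponding statements, with equal entry times. Variables that are not dependent have equal values.

*Step 3: the errors vanish.* Write $o(1)$ for a quantity that tends to $0$ with $h$, uniformly over joint runs. By induction on the number of shared steps, which is bounded, we show:

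- (i) corresponding entry states differ by $o(1)$;
- (ii) the current states differ by $o(1)$, except in variables set by a last tick.

Initially (i) is trivial. Next, (i) implies (ii). Indeed, a component outside an evolution is in its entry state. Inside an evolution of age $s$, before the last tick, $P'$ holds an iterate $x_k$ with $|s-s_k|\le h$. Lemma 2, applied to each of the finitely many entries, gives (ii).

The next shared step occurs before time $T-1$, and so before any last tick. It starts from one of finitely many configurations of $P$. On both sides it produces the new entry states by the same continuous function of the current state. So (ii) before the step gives (i) after it, completing the induction.

Variables set by a last tick have error at most $\varepsilon$, by (1). Hence for small $h$ the observations of every pair in $\mathcal R$ differ by at most $\varepsilon$.

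*Step 4: the decisions agree.* Let $h$ be small. The test of an alternative has the same outcome on both sides: either its variables have equal values, or (R2) applies and the error is below $\rho$.

Lifetimes also agree. By (i) and Lemma 2, the state tested at a checkpoint $s$ is within $o(1)$ of $w(s)$. The distance from $w(s)$ to $\neg B$ exceeds $\eta$ if $s<\lambda$, and is $0$ if $s=\lambda$. So the test passes in the first case and fails in the second. Every finite $\lambda$ is a checkpoint, and therefore $\lambda'=\lambda$.

Thus the deadlines agree. So do the offers, except that last ticks withdraw offers at times when $P$ has no more $\tau$-steps. We conclude:

> $(\star)$ In every pair of $\mathcal R$, each enabled $\tau$-step of either side, other than a tick, can be taken as a shared step.

*Step 5: $\mathcal R$ is a bisimulation.* There are four kinds of transition to answer.

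- *A maximal $\tau$-sequence of $P$.* By $(\star)$, $P'$ copies it. It then performs its pending ticks, after which it is stable, again by $(\star)$.
- *A maximal $\tau$-sequence of $P'$.* Here $P$ copies the steps other than ticks. It is then stable by $(\star)$.
- *A delay $d>0$ of $P'$.* By $(\star)$, $P$ is stable. It has the same deadlines, so it can delay by $d$.
- *A delay $d>0$ of $P$.* Before the end of this delay $P$ is stable, so by $(\star)$ the only $\tau$-steps of $P'$ are ticks. Hence $P'$ alternates ticks and delays until time $d$ has passed. There are finitely many ticks.

Each answer extends a joint run, and so ends in $\mathcal R$. It takes exactly as long as the transition it answers. Therefore $P\cong_{0,\varepsilon}P'$. ∎

***Proof of Theorem 3.*** Choose $T$ as in Step 1, so that $T-1$ exceeds every finite lifetime. Define ticks, lifetimes and deadlines for $P'=D^{\rm u}(P)$ as in Step 2.

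*Lifetimes converge.* Fix an entry $(E,w)$ with lifetime $\lambda$. Let $h\to0$, and let the entry state of $D(E)$ tend to $w$.

If $s<\lambda$ and $s\le T$, the compact set $w([0,s])$ lies in the open set $B$. By Lemma 2, all tests up to age $s$ eventually pass. If instead $s<T$ and $w(s)\notin\overline B$, the test on the iterate at the last grid point not exceeding $s$ eventually fails. With (G1), these two facts give

$$\lambda'=\lambda\ \text{ eventually, if }\lambda\in\{0,\infty\};\qquad \lambda'\to\lambda\ \text{ otherwise.}\tag{2}$$

*Joint runs.* We change only the pairing of delays. When $P$ is stable, initially or just after a shared step, let $\ell$ and $\ell'$ be the times remaining until the least deadlines of $P$ and $P'$. Until the next shared step, pair a delay $d$ of $P$ with the delay $d\ell'/\ell$ of $P'$. If $\ell=\ell'=\infty$, pair equal delays.

We show by induction on the number of shared steps that, for small $h$, this pairing is well defined and:

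- (a) entry states, entry times and current times differ by $o(1)$;
- (b) corresponding deadlines are both infinite or differ by $o(1)$, and one equals its side's current time exactly when the other does.

By (a), the two ages of an evolution differ by $o(1)$. This is all that Lemma 2 needs to give (ii) of Step 3. Moreover, a last tick occurs at age $T$ in $P'$, hence at an age above $T-1$ in $P$. At that point (1) applies and $P$ has no more $\tau$-steps.

So (a), which holds initially, is preserved by a shared step just as in Step 3. The deadlines set initially or by that step satisfy (b), by (2) and because waits are unchanged. The other deadlines and the current times do not move.

Suppose now that $P$ is stable. By (a) and (b), either $\ell=\ell'=\infty$, or $\ell'=\ell+o(1)$ with $\ell$ one of finitely many positive numbers. Hence the pairing is well defined, and the current times stay $o(1)$ apart.

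In the finite case, (G2) separates the least deadline of $P$ from the others by a gap independent of $h$. So the least deadline of $P'$ belongs to the same single component, and the two sides reach their least deadlines together in the joint run. Thus (a) and (b) persist until the next shared step, completing the induction.

As before, for small $h$ the observations differ by at most $\varepsilon$, and the tests of alternatives agree. Together with (b), this gives $(\star)$. Step 5 now applies with paired delays in place of equal ones. Paired delays are equal or differ by at most $|\ell-\ell'|=o(1)$, which is at most $\theta$ for small $h$. ∎
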